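# LOCAL CONVERGENCE OF INEXACT NEWTON METHODS UNDER AFFINE INVARIANT CONDITIONS: THE RADIUS AND A CYCLE MEAN OF THE SECOND FRÉCHET DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R(c)$ be the radius of the largest ball about a nonsingular zero from which all inexact Newton sequences with affine invariant forcing terms at most $c<1$ converge. The operator acts between Banach spaces, and its second derivative is continuous and center-Hölder with exponent $\lambda$. Argyros (1999) proved a lower bound $r^*$ for $R(c)$. It behaves like $(1-c)/b$ as $c\to1$ when the norm $b$ of the normalized second derivative at the zero is positive. Under the same hypotheses we prove that, for each individual operator, $(1-c)/R(c)$ tends to a maximal cycle mean $\kappa\in[0,b]$ of that derivative. We give an explicit convergence ball, which is asymptotically exact when $\kappa>0$ and $\lambda>0$. If $\kappa<b$, then $R(c)>r^*$ for every $c\in(0,1)$, unless $r^*$ already equals the radius of the ball on which the hypotheses are made. We characterize the case $\kappa=0$, in which $R(c)$ is at least of order $(1-c)^{1/(1+\lambda)}$ for $\lambda>0$. In Hilbert spaces we prove the sharp inequality $\kappa\le\sqrt3\,b/2$.

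*Mathematics Subject Classification*: 65J15, 65H10, 47J25.

*Key words and phrases*: inexact Newton method, Banach space, radius of convergence, forcing term, second Fréchet derivative, cycle mean.

## 1. Introduction

We consider the computation of a solution $x^*$ of

$$F(x)=0, \tag{1}$$

where $F$ acts from a real Banach space $E_1\ne\{0\}$ to a real Banach space $E_2$. Complex spaces are regarded as real. Let $U(x^*,r)$ be the open ball with center $x^*$ and radius $r$. Following Argyros [1], for $\lambda\in[0,1]$ we write $F\in P_\lambda(r)$ if $F(x^*)=0$, $F$ is twice continuously Fréchet differentiable on $U(x^*,r)$, $F'(x^*)$ has a bounded inverse, and for some $m\ge0$,

$$\|F'(x^*)^{-1}[F''(x)-F''(x^*)]\|\le m\|x-x^*\|^\lambda\qquad(x\in U(x^*,r)). \tag{2}$$

We put $b=\|F'(x^*)^{-1}F''(x^*)\|$.

An inexact Newton method [4] produces iterates by

$$F'(x_n)s_n=-F(x_n)+r_n,\qquad x_{n+1}=x_n+s_n\qquad(n\ge0). \tag{3}$$

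The residuals are subject only to Ypma's affine invariant condition [14]

$$\|F'(x_n)^{-1}r_n\|\le c_n\|F'(x_n)^{-1}F(x_n)\|,\qquad 0\le c_n\le c<1. \tag{4}$$

The *convergence radius* $R(c)$ of $F$ is the supremum of the $\rho\le r$ with the following property. For every $x_0\in U(x^*,\rho)$ and all residuals allowed by (4), the iterates stay in $U(x^*,r)$, each $F'(x_n)$ is invertible, and $x_n\to x^*$.

Define

$$\ell(t)=bt+\frac{m\,t^{1+\lambda}}{1+\lambda},\qquad q(t)=\frac{\frac b2t+\frac m{2+\lambda}t^{1+\lambda}}{1-\ell(t)},\qquad d(t)=c+(1+c)q(t), \tag{5}$$

and let $\bar r=\sup\{t\in(0,r):\ell(t)<1\}$. The main theorem of [1] gives linear convergence with factor $d(\|x_0-x^*\|)$ when this factor is less than one, and hence

$$R(c)\ge r^*:=\sup\{t\in(0,\bar r):d(t)<1\}. \tag{6}$$

If $b>0$ and $\lambda>0$, then $r^*\sim(1-c)/b$ as $c\to1$. For $\lambda=0$ the denominator is $b+m$, and $m$ can be made arbitrarily small by decreasing $r$.

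Later work treated Newton-like steps and scaled residuals [2], [10], and weak Lipschitz or Hölder conditions [3], [9]. Ferreira and Gonçalves [7] allow a general majorant function $f$. For (3)–(4) their criterion is $c+(1+c)[f(t)/(tf'(t))-1]<1$, which becomes $d(t)<1$ when $f'=\ell-1$. For $c=0$, radii of this kind are optimal over classes defined by a majorant of $F'$ [6], [12], [13]. That optimality refers to the worst member of a class and does not determine the radius of a given operator.

Here we keep the hypotheses of [1] and attach to $F'(x^*)^{-1}F''(x^*)$ a number $\kappa\in[0,b]$. Theorem 1 gives an explicit convergence ball in which $\kappa$ takes over the role of $b$. Theorem 2 shows that $\kappa$ is the exact constant for every $F\in P_\lambda(r)$:

$$\lim_{c\to1}\frac{1-c}{R(c)}=\kappa. \tag{7}$$

It also shows that (6) is strict whenever $\kappa<b$, $0<c<1$ and $r^*<r$. Theorem 3 identifies the operators with $\kappa=0$. For these, if $\lambda>0$, the order $1-c$ improves to $(1-c)^{1/(1+\lambda)}$, with a constant that is best possible for the class. Theorem 4 gives the sharp bound $\kappa\le\sqrt3\,b/2$ in Hilbert spaces, together with an explicit criterion that uses only the data of [1].

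No improvement is claimed for $c=0$, and the exactness statements are asymptotic as $c\to1$.

The proofs in [1] and [7] make $\|x_n-x^*\|$ decrease at every step. We allow it to increase, and replace balls by sets adapted to $F''(x^*)$. These sets come from Rockafellar's potential for cyclically monotone relations [11], with a constant subtracted at each link, as is customary in cycle mean problems (cf. [8]). Measuring progress by the Newton correction is also a familiar idea [5].

## 2. Convergence analysis

Throughout this section $F\in P_\lambda(r)$. Conditions (2)–(4) are unchanged if $F$ is replaced by $F'(x^*)^{-1}F$. After a translation we may therefore assume, in all definitions and proofs, that $x^*=0$, $E_2=E_1$ and $F'(0)=I$.

With $G(x)=x-F'(x)^{-1}F(x)$, a step is allowed by (3)–(4) exactly when

$$\|x_{n+1}-G(x_n)\|\le c\|x_n-G(x_n)\|. \tag{8}$$

Put $B=F''(0)$ and $P(x)=\frac12B(x,x)$. Since $B$ is symmetric,

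$$\|P(x)-P(y)\|\le\tfrac b2\|x-y\|\,\|x+y\|. \tag{9}$$

Let $S$ and $S^*$ be the unit spheres of $E_1$ and of its dual. A *pair* is an element $(u,f)\in S\times S^*$ with $f(u)=1$. Every $u\in S$ belongs to a pair, by the Hahn–Banach theorem. A *cycle* is a finite list of pairs $(u_1,f_1),\dots,(u_p,f_p)$, and its *mean* is

$$\frac1p\sum_{i=1}^pf_i\big(P(u_{i-1})-P(u_i)\big),\qquad u_0:=u_p. \tag{10}$$

We define

$$\kappa=\text{the supremum of the means of all cycles},\qquad \omega=\sup_{u,u'\in S}\|P(u)-P(u')\|.$$

Three lemmas prepare the main theorem. Estimate (11) below is from [1].

**LEMMA 1.** *If $t=\|x\|<\bar r$, then $F'(x)$ is invertible and*

$$\|G(x)\|\le tq(t), \tag{11}$$

$$\|G(x)-P(x)\|\le tq(t)-\tfrac b2t^2, \tag{12}$$

$$\|G(x)-P(x-G(x))\|\le\chi(t):=mt^{2+\lambda}\Big(\frac1{2+\lambda}+\frac{q(t)}{1+\lambda}\Big)+\frac b2t^2q(t)^2. \tag{13}$$

*Proof.* We have $F'(x)=I+\int_0^1F''(sx)(x,\cdot)\,ds$ and $F'(x)x-F(x)=\int_0^1sF''(sx)(x,x)\,ds$. By (2),

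$$F'(x)=I+B(x,\cdot)+L,\qquad F'(x)x-F(x)=P(x)+Z,$$

where $\|L\|\le mt^{1+\lambda}/(1+\lambda)$ and $\|Z\|\le mt^{2+\lambda}/(2+\lambda)$. Thus $\|F'(x)-I\|\le\ell(t)<1$. The Banach lemma and the identity $F'(x)G(x)=P(x)+Z$ give invertibility and (11).

Next, $G(x)-P(x)=Z-(F'(x)-I)G(x)$ has norm at most $mt^{2+\lambda}/(2+\lambda)+\ell(t)tq(t)$. This equals the right side of (12).

Finally, $P(x-G(x))=P(x)-B(x,G(x))+P(G(x))$, so

$$G(x)-P(x-G(x))=Z-LG(x)-P(G(x)). \tag{14}$$

This gives (13). ∎

By (8) and (11),

$$\|x_{n+1}\|\le d(\|x_n\|)\|x_n\|\qquad\text{whenever }\|x_n\|<\bar r, \tag{15}$$

which recovers (6).

**LEMMA 2.** *We have $0\le\kappa\le\omega\le\min\{b,4\kappa\}$. For any $u_0\in S$ and any pairs $(u_i,f_i)$, $1\le i\le p$,*

$$\sum_{i=1}^pf_i\big(P(u_{i-1})-P(u_i)\big)\le p\mu+\omega\le p\kappa+\omega, \tag{16}$$

*where $\mu$ is the mean of the cycle formed by these $p$ pairs.*

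*Proof.* Cycles of length one have mean zero, each term in (10) is at most $\omega$, and $\|P(u)\|\le b/2$ on $S$. Hence $0\le\kappa\le\omega\le b$. Replacing $u_0$ by $u_p$ changes the sum in (16) by at most $\omega$, which proves (16).

To prove $\omega\le4\kappa$, take pairs $(y,g)$ and $(z,h)$ with $P(y)\ne P(z)$. Choose a pair $(u,f)$ with $u$ a positive multiple of $P(y)-P(z)$. Since $P$ is even, the cycle $(y,g),(u,f),(z,h),(-u,-f)$ yields

$$\|P(y)-P(z)\|+g\big(P(u)-P(y)\big)+h\big(P(u)-P(z)\big)\le4\kappa.$$

Replacing $(y,g)$ by $(-y,-g)$ and $(z,h)$ by $(-z,-h)$ where necessary makes the last two terms nonnegative. ∎

**LEMMA 3.** *Let $\Gamma=b/2+\omega$. There is a function $\gamma:S^*\to[-b/2,\Gamma]$ such that, for all $g\in S^*$ and all pairs $(u,f)$,*

$$g(P(u))\le\gamma(g)\le g(P(u))+2\omega, \tag{17}$$

$$\gamma(f)-f(P(u))\le\kappa+\gamma(g)-g(P(u)). \tag{18}$$

*Proof.* Set

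$$\gamma(g)=\sup\Big\{\sum_{i=1}^p\big[f_i\big(P(u_{i-1})-P(u_i)\big)-\kappa\big]+g(P(u_p))\Big\},$$

where the supremum is over $p\ge0$, $u_0\in S$ and pairs $(u_i,f_i)$, $1\le i\le p$.

The choice $p=0$ gives the lower bounds. By (16) the sum is at most $\omega$. Also $g(P(u_p))\le\min\{b/2,\ g(P(u))+\omega\}$, so the upper bounds follow.

Now append $(u,f)$ to an arbitrary list in the definition of $\gamma(f)$, and use the longer list in the definition of $\gamma(g)$. Taking the supremum gives $\gamma(g)\ge\gamma(f)-f(P(u))-\kappa+g(P(u))$, which is (18). ∎

For $\tau>0$ write $t=\tau+\Gamma\tau^2$ and $\nu=t(1+q(t))$. Whenever $t<\bar r$ and $b\nu<1$, define

$$\eta(\tau)=\frac{\chi(t)+2b\omega\nu\tau^2}{\tau(1-b\nu)},\qquad \Lambda(\tau)=c+c\kappa\tau+(1+c)\eta(\tau). \tag{19}$$

Both functions are defined and nondecreasing on an interval with left endpoint $0$. We now state the main local convergence theorem.

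**THEOREM 1.** *Let $F\in P_\lambda(r)$ and assume (4). Let $\rho>0$ be such that $\Lambda(\rho)$ is defined and less than $1$. If*

$$\|x_0-x^*\|\le\rho-\tfrac b2\rho^2,$$

*then the iterates (3) are well defined, remain in $U(x^*,\bar r)$, and satisfy*

$$\|x_n-x^*\|\le\frac{1+\Gamma\rho}{1-b\rho/2}\,k^n\|x_0-x^*\|,\qquad k=1-\frac{1-\Lambda(\rho)}{1+2\Gamma\rho}<1. \tag{20}$$

*Proof.* Put

$$\psi(x,\tau)=\sup_{g\in S^*}\,[g(x)-\tau^2\gamma(g)].$$

This is continuous in $\tau$, because $\gamma$ is bounded. Let $V(x)$ be the least $\tau\in[0,\rho]$ with $\psi(x,\tau)\le\tau$, if there is one. Since $-b/2\le\gamma\le\Gamma$, the number $V(x_0)$ exists, and

$$V(x_0)\le\frac{\|x_0\|}{1-b\rho/2}\le\rho,\qquad \|x\|\le V(x)+\Gamma V(x)^2. \tag{21}$$

It therefore suffices to show that if $V(x)$ exists and $x'$ is an allowed successor of $x$, then $V(x')\le kV(x)$.

If $x=0$, then $x'=0$. Otherwise $\tau=V(x)>0$, and $\psi(x,\tau)=\tau$ by continuity. Let $t$ and $\nu$ correspond to $\tau$. By (21), $\|x\|\le t<\bar r$, so Lemma 1 applies.

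Write $x-G(x)=\delta u$, where $\delta\ge0$ and $(u,f)$ is a pair. Both $\delta$ and $\tau$ are at most $\nu$. Put

$$A=\tau^2P(u),\qquad\Delta=\|G(x)-A\|.$$

By (17) and $\psi(x,\tau)=\tau$, we have $\tau\le\|x-A\|\le\tau+2\omega\tau^2$. Hence $|\delta-\tau|\le2\omega\tau^2+\Delta$. By (13),

$$\Delta\le\chi(t)+\tfrac b2|\delta^2-\tau^2|\le\chi(t)+b\nu(2\omega\tau^2+\Delta),$$

and so $\Delta\le\tau\eta(\tau)$.

Let $g\in S^*$. From $f(x)\le\tau+\tau^2\gamma(f)$ and (18) we get

$$f(x-A)\le\tau+\kappa\tau^2+\tau^2\gamma(g)-g(A).$$

Using (8), this inequality and (17), in that order, we obtain

$$\begin{aligned}
g(x')&\le g(G(x))+cf(x-G(x))\\
&\le g(A)+cf(x-A)+(1+c)\Delta\\
&\le\Lambda(\tau)\tau+c\tau^2\gamma(g)+(1-c)g(A)\\
&\le\Lambda(\rho)\tau+\tau^2\gamma(g).
\end{aligned}$$

By the definition of $k$,

$$(1-k^2)\tau^2\gamma(g)\le2(1-k)\Gamma\rho\tau=(k-\Lambda(\rho))\tau.$$

Thus $g(x')\le k\tau+(k\tau)^2\gamma(g)$ for all $g\in S^*$, which gives $V(x')\le k\tau$. ∎

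The next theorem shows that $\kappa$ cannot be replaced by a smaller number for any operator. It also compares $R(c)$ with $r^*$ at fixed $c$.

**THEOREM 2.** *Let $F\in P_\lambda(r)$.*

(a) *The limit (7) holds. If $\kappa>0$ and $\lambda>0$, then*

$$R(c)=\frac{1-c}{\kappa}+O\big((1-c)^{1+\lambda}\big)\qquad(c\to1), \tag{22}$$

*and Theorem 1 provides balls whose radii have the same expansion.*

(b) *If $\kappa<b$, $0<c<1$ and $r^*<r$, then $R(c)>r^*$.*

*Proof.* (a) Put $M=2m/(2+\lambda)$. Since $q(t)=O(t)$, formulas (13) and (19) give

$$2\eta(\tau)=M\tau^{1+\lambda}+4b\omega\tau^2+O(\tau^{2+\lambda}). \tag{23}$$

We claim that there are $C,\tau_0>0$, independent of $c$, such that for $0<\tau<\tau_0$,

$$\kappa\tau+M\tau^{1+\lambda}+C\tau^2<1-c\quad\Longrightarrow\quad R(c)\ge\tau-C\tau^2, \tag{24}$$

$$\kappa\tau-M\tau^{1+\lambda}-C\tau^2>1-c\quad\Longrightarrow\quad R(c)\le\tau+C\tau^2. \tag{25}$$

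Implication (24) follows from Theorem 1 and (23). To prove (25) we construct a sequence that does not converge to $0$.

Among the cycles with mean greater than $\kappa-\tau$, choose one of least length $p$, and call its mean $\kappa'$. Extend it periodically to pairs $(u_n,f_n)$, $n\ge0$, and put

$$a_n=f_n\big(P(u_{n-1})-P(u_n)\big),\qquad\theta_n=\sum_{i=1}^n(a_i-\kappa'),\qquad\theta_0=0.$$

The sequence $\theta_n$ has period $p$. Every cycle shorter than $p$ has mean less than $\kappa'$. Applying the first inequality in (16) to the blocks $1,\dots,n$ and $n+1,\dots,p$, where $0<n<p$, gives $\theta_n\le\omega$ and $-\theta_n\le\omega$. Thus $|\theta_n|\le\omega$ for all $n$.

Define

$$\sigma_n=\tau+\theta_n\tau^2,\qquad y_0=\tau u_0,\qquad y_{n+1}=G(y_n)+\sigma_nu_{n+1}.$$

Take $\tau$ so small that $\omega\tau\le1/2$, $2\tau<\bar r$ and $q(2\tau)\le1/8$. By (11) and induction, $\tau/4\le\|y_n\|\le2\tau$ for all $n$.

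The constants in the following $O$-terms depend neither on $n$ nor on the cycle. We have $G(y_n)=O(\tau^2)$, so both $y_n$ and $y_n-G(y_n)$ equal $\tau u_n+O(\tau^2)$. By (13) and (9),

$$\|G(y_n)-\tau^2P(u_n)\|\le\tfrac M2\tau^{2+\lambda}+O(\tau^3).$$

Let $\delta_n=\|y_n-G(y_n)\|=\tau+O(\tau^2)$. For $n\ge1$,

$$\begin{aligned}
\delta_n\ge f_n(y_n-G(y_n))&=\sigma_{n-1}+f_n\big(G(y_{n-1})-G(y_n)\big)\\
&\ge\sigma_{n-1}+a_n\tau^2-M\tau^{2+\lambda}-O(\tau^3)\\
&=\sigma_n+\kappa'\tau^2-M\tau^{2+\lambda}-O(\tau^3).
\end{aligned}$$

Since $\kappa'>\kappa-\tau$, it follows that

$$1-\sigma_n/\delta_n\ge\kappa\tau-M\tau^{1+\lambda}-O(\tau^2).$$

If $C$ is large enough, the hypothesis of (25) therefore gives $\sigma_n\le c\delta_n$ for all $n\ge1$. Then $(y_n)_{n\ge1}$ satisfies (8) and stays away from $0$. Hence $R(c)\le\|y_1\|=\tau+O(\tau^2)$, which proves (25).

Suppose $\lambda>0$. Apply (24) with $\tau=(1-c)/(\kappa+\varepsilon)$. If $\kappa>0$, also apply (25) with $\tau=(1-c)/(\kappa-\varepsilon)$. Letting $c\to1$ and then $\varepsilon\downarrow0$ gives (7). For $\kappa>0$, the choices $\tau=(1-c)/\kappa\mp C'(1-c)^{1+\lambda}$ with $C'$ large give (22), and the lower bound comes from Theorem 1.

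Suppose $\lambda=0$. Since $F''$ is continuous, (2) holds on a smaller ball with $M=m<\varepsilon$. Running the argument in that ball gives (24) and (25) for the original $R(c)$ with this smaller $M$. The choices $\tau=(1-c)/(\kappa\pm\varepsilon)$ again give (7).

(b) Write $\xi=r^*$ and $\bar q=q(\xi)$. Since $\xi<r$, and $q(t)\to\infty$ as $\ell(t)\to1$, we have $\xi<\bar r$ and $d(\xi)=1$. Thus

$$c(1+\bar q)=1-\bar q. \tag{26}$$

Assume that $R(c)=\xi$, and fix an integer $p\ge1$ and $h\in(0,1)$. For each small $\varepsilon>0$, some run of the method starting in $U(0,\xi+\varepsilon)$ breaks down or fails to converge to $0$. By (6), it never enters $U(0,\xi)$. By (15) and the continuity of $d$, its terms $x_0,\dots,x_{p+1}$ exist and have norm $\xi+o(1)$ as $\varepsilon\to0$.

For $0\le n\le p$ put $G_n=G(x_n)$ and $\delta_n=\|x_n-G_n\|$. We have

$$\|G_n\|\le\xi\bar q+o(1),\qquad \xi\le\|G_n\|+c\delta_n,\qquad\delta_n\le\|x_n\|+\|G_n\|.$$

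As $c>0$, (26) forces $\delta_n=\xi(1+\bar q)+o(1)$.

Let $z_n=x_n-hG_n$, and choose a pair $(u_n,f_n)$ with $z_n=\|z_n\|u_n$. Then

$$f_n(x_n)+hf_n(-G_n)=\|z_n\|\ge\delta_n-(1-h)\|G_n\|\ge\xi(1+h\bar q)-o(1).$$

Comparing with the upper bounds for $\|x_n\|$ and $\|G_n\|$, we get $f_n(x_n)=\xi+o(1)$ and $f_n(-G_n)=\xi\bar q+o(1)$. For $1\le n\le p$, (8) and (26) also give

$$f_n(G_{n-1})\ge f_n(x_n)-c\delta_{n-1}=\xi\bar q+o(1).$$

Hence $f_n(G_{n-1}-G_n)\ge2\xi\bar q-o(1)$, and (12) yields

$$f_n\big(P(x_{n-1})-P(x_n)\big)\ge b\xi^2-o(1).$$

Since $\bar q<1$, we have $\|x_n-\xi u_n\|\le2h\xi+o(1)$. By (9), $\|P(x_n)-\xi^2P(u_n)\|\le2bh\xi^2+o(1)$. Therefore

$$f_n\big(P(u_{n-1})-P(u_n)\big)\ge b-4bh-o(1)\qquad(1\le n\le p).$$

Summing, using (16) and letting $\varepsilon\to0$, we get $b-4bh\le\kappa+\omega/p$. As $h$ and $p$ are arbitrary, $b\le\kappa$, a contradiction. ∎

By (7), $R(c)$ is of exact order $1-c$ unless $\kappa=0$. We turn to that case.

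**THEOREM 3.** *Let $F\in P_\lambda(r)$.*

(a) *We have $\kappa=0$ if and only if there is $w\in E_1$ with $P(x)=\|x\|^2w$ for all $x$. In that case either $F''(x^*)=0$ or the norm of $E_1$ comes from an inner product.*

(b) *If $\kappa=0$ and $\lambda>0$, then*

$$\limsup_{c\to1}\frac{1-c}{R(c)^{1+\lambda}}\le\frac{2m}{2+\lambda}. \tag{27}$$

*For all $b\ge0$, $m>0$ and $\lambda\in(0,1]$, equality holds for some function on $\mathbb R$ with these constants.*

*Proof.* (a) By Lemma 2, $\kappa=0$ if and only if $\omega=0$, that is, $P$ is constant on $S$. If the constant $w$ is nonzero, choose a bounded linear functional $f$ with $f(w)=1$. Then $\frac12f(B(x,y))$ is an inner product that induces the norm.

(b) Let $M=2m/(2+\lambda)$. Since $\omega=0$, (23) gives $\Lambda(\tau)\le c+M\tau^{1+\lambda}+O(\tau^{2+\lambda})$. For $\varepsilon>0$ and $c$ near $1$, Theorem 1 therefore applies with $\rho^{1+\lambda}=(1-c)/(M+\varepsilon)$. This proves (27).

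For equality we use a two-point cycle, as in the classical optimality proofs [12], [13]. Take

$$F(x)=x+\frac b2x^2-\frac{m\,x|x|^{1+\lambda}}{(1+\lambda)(2+\lambda)}.$$

Then (2) holds and $\kappa=0$. With $v(x)=x-G(x)$, identity (14) reads

$$G(x)=\tfrac b2v(x)^2-\tfrac M2x|x|^{1+\lambda}+O(|x|^{3+\lambda}).$$

The function $v$ is continuous near $0$, and $v(x)=x+O(x^2)$. So for small $\delta>0$ there are points $x_\pm=\pm\delta+O(\delta^2)$ with $v(x_\pm)=\pm\delta$. For these points,

$$|x_\mp-G(x_\pm)|=|\mp\delta+G(x_\mp)-G(x_\pm)|=\delta\big(1-M\delta^{1+\lambda}+O(\delta^{2+\lambda})\big).$$

Let $0<\varepsilon<M$ and $\delta^{1+\lambda}=(1-c)/(M-\varepsilon)$. For $c$ near $1$, the sequence $x_+,x_-,x_+,\dots$ satisfies (8). Hence $R(c)\le\delta+O(\delta^2)$, and equality holds in (27). ∎

In a Hilbert space one obtains an improvement without computing $\kappa$. Put $\varphi(t)=td(t)$.

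**THEOREM 4.** *Let $F\in P_\lambda(r)$, where $E_1$ is a Hilbert space.*

(a) *We have $\kappa\le\frac{\sqrt3}2b$. If $\dim E_1\ge2$, then for each $b$ equality holds for some quadratic operator on $E_1$.*

(b) *Assume (4). Let $\rho>0$ satisfy $T:=\rho(1+b\rho/3)<\bar r$, and put*

$$\alpha=\frac{3c}{(1+bT/2)(2+\varphi'(T))},\qquad H=d(\rho)-\Big(1-\frac{\sqrt3}2\Big)\alpha b\rho. \tag{28}$$

*If $H<1$ and $\|x_0-x^*\|\le\rho$, then the iterates (3) are well defined and*

$$\|x_n-x^*\|\le\Big(1+\frac{b\rho}3\Big)k^n\|x_0-x^*\|,\qquad k=1-\frac{1-H}{1+b\rho/3}<1. \tag{29}$$

*Proof.* (a) For $u,u'\in S$ define

$$J(u,u')=\langle u',P(u)\rangle-\tfrac23\langle u,P(u)\rangle-\tfrac13\langle u',P(u')\rangle.$$

In every pair $(u,f)$ we now have $f=\langle u,\cdot\rangle$. So the mean (10) equals the average of the numbers $J(u_{i-1},u_i)$. Writing $\|u+u'\|=2a$ with $a\in[0,1]$, and using (9), we get

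$$\begin{aligned}
J(u,u')&=\tfrac23\langle u'-u,P(u)\rangle+\tfrac13\langle u',P(u)-P(u')\rangle\\
&\le\tfrac b6\|u'-u\|\,(2+\|u+u'\|)=\tfrac{2b}3(1+a)\sqrt{1-a^2}\le\tfrac{\sqrt3}2b.
\end{aligned} \tag{30}$$

The last expression in $a$ is largest at $a=1/2$. This proves the bound.

For equality, identify a plane in $E_1$ with $\mathbb C$, let $z$ be the orthogonal projection of $x$ onto it, and let $\zeta=e^{2\pi i/3}$. Take

$$F(x)=x+\frac b2\cdot\frac{\zeta-1}{\sqrt3}\,\bar z^{\,2}.$$

Then $\|F''(0)\|=b$. For the cycle $u_j=\zeta^j$, $j=1,2,3$, each term in (10) equals $\frac b2|\zeta-1|^2/\sqrt3=\frac{\sqrt3}2b$.

(b) The function $q$ is a product of nonnegative, nondecreasing, convex functions on $[0,\bar r)$. Hence $d$ and $\varphi$ are convex there. In particular $\varphi'(T)\ge\varphi'(0)=c$, so $0\le\alpha\le1$. Put

$$c'=\frac c{1+bT/2},\qquad\beta=\frac{\alpha\rho}3,\qquad X(u)=\frac b2+\langle u,P(u)\rangle\in[0,b].$$

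For $t\ge0$ and $u\in S$ let $W(tu)=t/(1+\beta X(u))$. Then

$$W(x)\le\|x\|\le(1+b\rho/3)W(x).$$

It suffices to prove that $W(x')\le kW(x)$ whenever $0<W(x)\le\rho$ and $x'$ is an allowed successor of $x$.

Write $x=tu$ and $x'=t'u'$ with $u,u'\in S$. Put $X=X(u)$, $X'=X(u')$ and $Y=b/2-\langle u',P(u)\rangle\ge0$. Then $t\le t_1:=\rho(1+\beta X)\le T$, and (30) says that

$$Y+\tfrac23X+\tfrac13X'\ge\big(1-\tfrac{\sqrt3}2\big)b. \tag{31}$$

From $\|u-tP(u)\|^2\le(1+bt/2)^2-2tX$ we get

$$\|u-tP(u)\|\le1+\frac{bt}2-\frac{tX}{1+bT/2}.$$

Together with (8) and (12), this gives

$$t'\le t^2\langle u',P(u)\rangle+ct\|u-tP(u)\|+(1+c)\big(tq(t)-\tfrac b2t^2\big)\le t\,\Phi(t),$$

where $\Phi(s)=d(s)-s(Y+c'X)$. It remains to prove

$$(1+\beta X)\Phi(s)\le k(1+\beta X')\qquad(0\le s\le t_1). \tag{32}$$

Since $\Phi$ is convex, only the endpoints need to be checked.

At $s=0$, the left side is at most $c+b\rho/3$. Since $d(\rho)\ge c+b\rho/2$ and $\alpha\le1$, we have $c+b\rho/3\le H\le k$.

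At $s=t_1$, we use the convexity of $\varphi$, the identity $c'=\alpha(2+\varphi'(T))/3$, and (31):

$$\begin{aligned}
(1+\beta X)\Phi(t_1)&=\rho^{-1}\big[\varphi(t_1)-t_1^2(Y+c'X)\big]\\
&\le d(\rho)+\varphi'(T)\beta X-\rho(Y+c'X)\\
&\le d(\rho)-\alpha\rho\big(Y+\tfrac23X\big)\le H+\beta X'.
\end{aligned}$$

Finally, $H+\beta X'\le k(1+\beta X')$, because $(1-k)(1+\beta X')\le1-H$. This proves (32). ∎

## 3. Applications

**Remark 1.** The constants $\kappa$ and $\omega$ are affine invariant. Since $\Lambda$ is nondecreasing in both, upper bounds for them are enough to verify the hypothesis of Theorem 1. For small $c$ the ball of Theorem 1 can be smaller than $U(x^*,r^*)$, and one should then use the larger ball. Convergent iterates eventually enter $U(x^*,r^*)$, so the error bounds of [1] apply from that point on.

**Remark 2.** A better choice of majorant in [7] cannot produce these radii. Consider any criterion $c+(1+c)\tilde q(t)<1$ in which $t\tilde q(t)$ bounds $\|G(x)-x^*\|$ for $\|x-x^*\|=t$. In the normalization of Section 2, $G(x)=P(x)+o(\|x\|^2)$. So if $b>0$, the resulting radius is at most

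$$(1+o(1))\,\frac{1-c}{2\sup_S\|P\|}\qquad(c\to1).$$

In a Hilbert space $2\sup_S\|P\|=b$, by polarization and the parallelogram law.

By contrast, the number $H$ in (28) is strictly less than $d(\rho)$ whenever $b,c>0$. If also $\lambda>0$, then Theorem 4(b) gives radii asymptotic to

$$\frac2{\sqrt3}\cdot\frac{1-c}b,$$

because $\alpha\to1$ as $c\to1$ and $\rho\to0$. By Theorems 2(a) and 4(a), the constant $2/\sqrt3$ is best possible in every Hilbert space of dimension at least two.

**Remark 3.** In other norms $\kappa=b$ can occur. On $\mathbb R^3$ with the $\ell^1$ norm, take $P(x)=\frac b2(x_3^2,x_1^2,x_2^2)$. Choose $f_i\in S^*$ with $f_i(e_i)=1$ and $f_i(e_{i+1})=-1$, where indices are taken modulo $3$. The cycle $(e_i,f_i)$ has mean $b$.

**Example 1.** Let $F$ be a holomorphic function of one complex variable, with a simple zero $x^*$ and $F''(x^*)\ne0$. Then $P(z)=az^2$ with $|a|=b/2$. For $u'=\zeta u$ with $|\zeta|=1$ and $s=\operatorname{Re}\zeta$,

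$$J(u,u')=\operatorname{Re}\big[au(\bar\zeta-\tfrac23-\tfrac13\zeta)\big],\qquad|\bar\zeta-\tfrac23-\tfrac13\zeta|^2=\tfrac49(5-2s-3s^2)\le\tfrac{64}{27}.$$

Hence $\kappa\le4b/(3\sqrt3)$. The cycle $u,u'$ has mean $-\frac12|u-u'|^2\operatorname{Re}(a(u+u'))$. This attains the bound when $|u+u'|=2/\sqrt3$ and $a(u+u')$ is real and negative. Theorem 2 with $\lambda=1$ gives

$$R(c)=\frac{3\sqrt3}4\left|\frac{F'(x^*)}{F''(x^*)}\right|(1-c)+O\big((1-c)^2\big).$$

**Example 2.** The intersection of $n$ spheres in Euclidean $\mathbb R^n$ is described by $F_i(x)=\|x-a_i\|^2-\rho_i^2$, $1\le i\le n$. At a nonsingular solution,

$$P(x)=\|x\|^2F'(x^*)^{-1}(1,\dots,1)^T.$$

Thus $\kappa=\omega=m=0$ and $\eta(\tau)=O(\tau^3)$. Theorem 1 gives a radius of order $(1-c)^{1/3}$, whereas $r^*$ is of order $1-c$.

**Example 3.** Every real scalar equation has $\kappa=\omega=0$. Take the example of [1], namely $F(x)=e^x-1$ on $U(0,1)\subset\mathbb R$, with the constants $\lambda=1$, $b=1$, $m=e$ used there. Evaluating (19) shows that $\Lambda(\rho)<1$ for the values of $\rho$ in the table. The last column is rounded down.

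| $c$ | radius $r^*$ of [1] | $\rho$ | radius $\rho-\rho^2/2$ of Theorem 1 |
|---|---|---|---|
| $0.9$ | $0.0830$ | $0.165$ | $0.151$ |
| $0.99$ | $0.00978$ | $0.065$ | $0.0628$ |
| $0.999$ | $0.000998$ | $0.022$ | $0.0217$ |

By the proof of Theorem 3(b), the ratio of the new radius to $r^*$ tends to infinity as $c\to1$.
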